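\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hd}[1]{\par\vskip 3mm\noindent\textbf{#1}}
\newcommand{\pend}{\hfill$\square$\par\vskip 2mm}

\begin{document}
\title{Non-asymptotic error bounds for all stationary points of the penalized least trimmed squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalized least trimmed squares (LTS) estimator minimizes a non-convex objective, and the concentration steps used to compute it deliver only a stationary point. The prediction bound of Zuo (2025) concerns the global minimizer, and it stays above a constant multiple of the noise variance when a fixed fraction of the sample is trimmed.

In the same setting, with Gaussian errors and an arbitrary normalized design, this article bounds the same loss at \emph{every stationary point}, with up to half of the sample trimmed. Let $R$ be the usual lasso bound, of order $\sigma\|\beta_0\|_1\sqrt{\log p/n}$. The loss is at most of order $R\sqrt{\log(2+\sigma^2/R)}$ at all stationary points and of order $R$ at global minimizers. The logarithmic factor is attained by a strict local minimizer. Under a restricted eigenvalue condition, all stationary points attain the sparse minimax rate. For regular designs, a square-root version needs no knowledge of $\sigma$, tolerates a small constant fraction of adversarial responses, and reaches its statistical accuracy in logarithmically many steps from any starting point.

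\bigskip\noindent\textbf{Key words and phrases:} penalized least trimmed squares, stationary points, concentration steps, contraction principle, finite sample error bounds.

\bigskip\noindent\textbf{Running title:} Stationary points of the penalized LTS.
\end{abstract}

\section{Introduction}

\subsection{The penalized least trimmed squares and its computation}

Consider the linear model
\begin{equation}\label{model}
y_i=v_i^\top\beta_0+e_i,\qquad i=1,\dots,n,
\end{equation}
with $\beta_0\in\R^p$, $p\ge2$, and design matrix $X=(v_1,\dots,v_n)^\top$, which may contain an intercept column. The standing assumption is that of Zuo (2025) (Z25).

\hd{A:} $X$ is fixed, its columns have Euclidean norm at most $\sqrt n$, and the $e_i$ are i.i.d.\ $N(0,\sigma^2)$.
\vskip 3mm

Write $r_i(\beta)=y_i-v_i^\top\beta$ and fix an integer $h\in[n/2,n]$. The LTS of Rousseeuw (1984) keeps the $h$ smallest squared residuals. Alfons et al.\ (2013) added a lasso penalty to it, and Kurnaz et al.\ (2018) an elastic net penalty.

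\hd{Definition 1.1 Penalized LTS objective.} Let $\mathcal W=\{w\in[0,1]^n:\sum_iw_i=h\}$. For $\lambda_1>0$ and $\lambda_2\ge0$ put
\begin{equation}\label{obj}
\begin{gathered}
g(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2,\\
O_w(\beta)=\frac1n\sum_iw_ir_i^2(\beta)+g(\beta),\qquad O(\beta)=\min_{w\in\mathcal W}O_w(\beta).
\end{gathered}
\end{equation}
A weight $w\in\mathcal W$ is \emph{active} at $\beta$ if $O_w(\beta)=O(\beta)$. The penalized LTS estimator is a global minimizer of $O$.
\vskip 3mm

In practice $O$ is decreased by concentration steps, or C-steps (Rousseeuw and Van Driessen (2006), Alfons et al.\ (2013)). Given $\beta^{(t)}$, one takes an active $w^{(t)}\in\{0,1\}^n$ and lets $\beta^{(t+1)}$ minimize the convex function $O_{w^{(t)}}$. The result need not be a global minimizer.

\subsection{Non-asymptotic analysis}

Z25 studies the prediction error on the retained observations,
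\[
\mathcal L(\beta,w)=\frac1n\sum_iw_i\big(v_i^\top(\beta-\beta_0)\big)^2 .
\]
Put $L=\binom nh$, $q_1=2\sigma\sqrt{2\log(4pL/\delta)/n}$ and $q_2=2\sqrt{h\log(4L/\delta)}+2\log(4L/\delta)$. Theorem 3.1 of Z25 states that, if $\lambda_1/2=q_1\ge\lambda_2$, then with probability at least $1-\delta$ the global minimizer satisfies
\begin{equation}\label{zuo}
\mathcal L\le 2q_1\|\beta_0\|_1(2+\|\beta_0\|_1)+2\sigma^2q_2/n .
\end{equation}
Since $L\ge2^{n-h}$, the right side exceeds $2\sigma^2(n-h)/n$. It does not become small for the customary choices $h\approx n/2$ and $h\approx3n/4$.

The closest results on computable solutions also pay for the number of trimmed points. Yang et al.\ (2018) treat the same stationary points as this article, for a Gaussian design, an $s$-sparse $\beta_0$ and a side constraint on $\|\beta\|_1$. They take $n-h$ to be the number of outliers and obtain the estimation error $\sqrt{s\log p/h}+\sqrt{(n-h)\log p/h}$. She et al.\ (2022) analyze quantile thresholding, and their squared error bounds contain a term of order at least $\sigma^2(n-h)/n$. Under dense noise, Bhatia et al.\ (2015) obtain an error of order $\sigma$ for iterated trimming. Bhatia et al.\ (2017) do prove consistency of a related iteration, for $p<n$, a Gaussian design and a small fraction of oblivious outliers.

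The bounds below have no term in $n-h$ and hold at all stationary points at once. The main one, Theorem 3.1, assumes only \textbf{A}. The idea of controlling all stationary points through the derivative in the direction $\beta-\beta_0$ is taken from Loh and Wainwright (2015), Loh (2017) and Mei et al.\ (2018), who work with differentiable losses. Here the score is discontinuous, its cut-off moves with $\beta$ and with the data, and the design is arbitrary. Lemmas 3.1 and 3.2 deal with these difficulties.

Section 2 defines stationary points. Section 3 gives the error bounds, Section 4 concludes, and Section 5 contains the proofs. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

\section{Existence and stationarity}

\noindent\textbf{Definition 2.1} For $\xi\ge0$, a pair $(\beta,w)$ is \emph{$\xi$-stationary} if $w$ is active at $\beta$ and $O_w(\beta)\le\min O_w+\xi$. It is \emph{stationary} if this holds with $\xi=0$.

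\hd{Lemma 2.1} (i) $O$ has a global minimizer. Every local minimizer of $O$, with any of its active weights, is stationary.

(ii) From any $\beta^{(0)}$, the C-steps reach a stationary pair after finitely many steps. For $\xi>0$ they reach a $\xi$-stationary pair at some $t\le1+\{\|e\|_2^2/n+g(\beta_0)\}/\xi$.

\hd{Proof:} This is the usual monotonicity of C-steps; see Section 5.\pend

Throughout, $\Delta=\beta-\beta_0$.

\hd{Lemma 2.2} Let $(\beta,w)$ be $\xi$-stationary and $u=X\Delta$. For every $\eta\in(0,1]$,
\begin{equation}\label{basic}
g(\beta)-g(\beta_0)\le\frac2n\sum_iw_iu_i(e_i-u_i)+\frac\eta n\sum_iw_iu_i^2+\frac\xi\eta .
\end{equation}

\hd{Proof:} Expand the squares in $O_w(\beta-\eta\Delta)-O_w(\beta)\ge-\xi$, use $g(\beta-\eta\Delta)\le(1-\eta)g(\beta)+\eta g(\beta_0)$, and divide by $\eta$.\pend

\section{Finite sample prediction and estimation error bounds}

\subsection{Prediction error bound}

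Call $w\in[0,1]^n$ a \emph{cut of $r\in\R^n$ at level $\tau\ge0$} if $w_i=1$ whenever $|r_i|<\tau$ and $w_i=0$ whenever $|r_i|>\tau$. An active weight is a cut of the residual vector at its $h$th smallest absolute entry. For an integer $1\le s\le p$ and $\delta\in(0,1)$ define
\[
N(b)=\|b\|_1+\sqrt s\|b\|_2,\qquad \phi=\sup_{b\ne0}\frac{\|Xb\|_2^2}{nN(b)^2},\qquad
\omega=\sqrt{\frac{\log(2p/s)+\phi\log(2/\delta)}n}.
\]
Under \textbf{A}, $\|Xb\|_2\le\sqrt n\|b\|_1$, so $\phi\le1$. Let $Z\sim N(0,1)$, and put
\[
\ell(x,u)=|u|\min\{|u|,\ \sigma+|x-u|\}.
\]

The first lemma replaces the discontinuous summand in (\ref{basic}) by a Lipschitz function whose mean is still non-positive.

\hd{Lemma 3.1} Let $\sigma=1$. There are $c_0\in(0,1/4)$ and a continuous semialgebraic function $F$ on $\R^2\times[1/10,\infty)$ such that, for all $x,u,u'\in\R$ and $\tau\ge1/10$:

(i) $w\{u(x-u)+c_0\ell(x,u)\}+c_0u^2\one(|u|\le1)\le F(x,u,\tau)$ for every cut $w\in[0,1]$ of $x-u$ at level $\tau$;

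(ii) $\E F(Z,u,\tau)\le0$;

(iii) $F(x,0,\tau)=0$ and $|F(x,u,\tau)-F(x,u',\tau)|\le C(1+|x|)|u-u'|$.

\hd{Proof:} The jumps are smoothed over a width proportional to $\min(|u|,2)$, and a likelihood ratio argument handles large $|u|$. See Section 5.\pend

The contraction principle of Ledoux and Talagrand (1991) applies to one fixed Lipschitz map per coordinate. The next lemma is uniform in the level $\tau$ and in the scale of $b$.

\hd{Lemma 3.2} Assume \textbf{A} with $\sigma=1$. Let $F$ be any continuous semialgebraic function on $\R^2\times[1/10,\infty)$ with property (iii) of Lemma 3.1. There is $C_F$, depending only on $F$, such that with probability at least $1-\delta$, for all $b\in\R^p$ and $\tau\ge1/10$,
\[
\sum_i\big\{F(e_i,v_i^\top b,\tau)-\E F(Z,v_i^\top b,\tau)\big\}\le C_F\,n\omega N(b).
\]

\hd{Proof:} The decomposition of Bednorz and Lata{\l}a (2014) is combined with a Vapnik--Chervonenkis bound. See Section 5.\pend

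\hd{Lemma 3.3} Assume \textbf{A}. There are an absolute constant $C_0$ and an event of probability at least $1-\delta$ on which the following hold for all $b\in\R^p$, with $u=Xb$.

(i) For every cut $w$ of $e-u$, at any level, with $\sum_iw_i\ge n/4$,
\begin{equation}\label{master}
\sum_iw_iu_i(e_i-u_i)+c_0\sum_iw_i\ell(e_i,u_i)+c_0\sum_iu_i^2\one(|u_i|\le\sigma)\le C_0n\sigma\omega N(b).
\end{equation}

(ii) If $n\ge400\log(6/\delta)$, then $\|e\|_2^2\le2n\sigma^2$ and
\begin{equation}\label{count}
\#\{i:|e_i-u_i|\le\sigma/10\}\le n/5+C_0n\omega N(b)/\sigma .
\end{equation}

\hd{Proof:} See Section 5.\pend

Inequality (\ref{master}) takes the place of the union bound over $\binom nh$ subsets in Z25. It leads to the main result.

\hd{Theorem 3.1} Assume \textbf{A}. There are absolute constants $A_0,C$ with the following property. Let $\delta\in(0,1)$, $\xi\ge0$, $\lambda_2\ge0$ and $\lambda_1\ge A_0\sigma\sqrt{\log(2p/\delta)/n}$, and put
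\[
R=\lambda_1\|\beta_0\|_1+\lambda_2\|\beta_0\|_2^2+\xi\sqrt{\log(2n/\delta)} .
\]
With probability at least $1-\delta$, simultaneously for all $h\in[n/2,n]$ and all $\xi$-stationary pairs $(\beta,w)$:

(i) One has
\begin{equation}\label{main1}
\mathcal L(\beta,w)\le CR\sqrt{\log(2+\sigma^2/R)},
\end{equation}
where the right side is read as $0$ if $R=0$.

(ii) If also $O(\beta)\le O(\beta_0)+R$, in particular if $\beta$ is a global minimizer, then
\begin{equation}\label{main2}
\mathcal L(\beta,w)+\frac1n\sum_{i=1}^n\min\{(v_i^\top\Delta)^2,\sigma^2\}\le CR .
\end{equation}

\hd{Proof:} See Section 5.\pend

The logarithm that separates (i) from (ii) is necessary.

\hd{Proposition 3.1} Assume \textbf{A} with $\sigma=1$. Let $n,p\to\infty$ with $4\mid n$, $h=n/2$, $\lambda_2=0$, $\lambda_1\to0$ and $\lambda_1\ge8\sqrt{\log p/n}$. Let $X$ have entries in $[-1,1]$, one column being the indicator of $\{1,\dots,n/4\}$. There are $1$-sparse vectors $\beta_0$ with $R=\lambda_1\|\beta_0\|_1\to0$ such that, with probability tending to one, $O$ has a strict local minimizer with $\mathcal L\ge\frac16R\sqrt{\log(1/R)}$.

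\hd{Proof:} See Section 5.\pend

\hd{Remarks 3.1}

\textbf{(i)} Take $\xi=0$, the smallest allowed $\lambda_1$, and $\lambda_2\le\lambda_1$. Then $R\le\lambda_1\|\beta_0\|_1(1+\|\beta_0\|_1)$. Up to an absolute constant, (\ref{main2}) therefore removes $L$ from the first term of (\ref{zuo}) and removes the second term altogether. For $\lambda_2=0$ it is the standard bound for the untrimmed lasso (B\"uhlmann and van de Geer (2011), Corollary 6.1). On clean data, trimming half of the sample costs only a constant factor in that bound.

\textbf{(ii)} By Lemma 2.1, (\ref{main1}) applies to the output of the C-steps from any start, including a data-dependent one. The choice $\xi=\sigma^2/(n\sqrt{\log(2n/\delta)})$ adds only $\sigma^2/n$ to $R$. If $g(\beta_0)\le\sigma^2$ and $\|e\|_2^2\le2n\sigma^2$, this tolerance is met within $1+3n\sqrt{\log(2n/\delta)}$ steps, on every design.\pend

\subsection{Estimation error bound}

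Let $X_J$ consist of the rows of $X$ indexed by $J$. The restricted eigenvalue used here is of $\ell_1$ type:
\[
\kappa=\inf\Big\{\frac{\|X_Jb\|_1}{n\|b\|_2}:\ |J|=h,\ b\ne0,\ \|b\|_1\le5\sqrt s\|b\|_2\Big\}.
\]

\hd{Theorem 3.2} Assume \textbf{A}, $\|\beta_0\|_0\le s$, $\kappa>0$ and $n\ge400\log(6/\delta)$. Let $\lambda_2=0$ and $\lambda_1\ge4C_0\sigma\omega$. With probability at least $1-\delta$, every stationary pair satisfies
\[
\|\Delta\|_2\le\frac{C\lambda_1\sqrt s}{\kappa^2},\qquad
\|\Delta\|_1\le\frac{C\lambda_1s}{\kappa^2},\qquad
\frac1n\|X\Delta\|_2^2\le36\,s\phi\,\|\Delta\|_2^2 .
\]

\hd{Proof:} See Section 5.\pend

\hd{Definition 3.1 Regular design.} Put $\omega_0=\sqrt{\log(2p/s)/n}\le\omega$. The design is \emph{$K$-regular}, $K\ge1$, if for all $b\in\R^p$ and all non-empty $J\subset\{1,\dots,n\}$,
\begin{align}
\|X_Jb\|_2&\le K\big\{\sqrt{|J|\log(2n/|J|)}\,\|b\|_2+\sqrt n\,\omega_0N(b)\big\},\label{B1}\\
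\|X_Jb\|_1&\ge n\big\{\|b\|_2/K-K\omega_0N(b)\big\}\qquad\text{if }|J|\ge n/4.\label{B2}
\end{align}

\hd{Lemma 3.4} Let $v_i=(1,x_i^\top)^\top$, where the $x_i$ are i.i.d.\ $N(0,\Sigma)$, independent of $e$, and the eigenvalues of $\Sigma$ lie in $[k_0,1/2]$ for some $k_0>0$. If $n\ge Cs\log(2p/s)$, then with probability at least $1-(s/2p)^s-2\exp(-n/512)$ the columns of $X$ have norm at most $\sqrt n$ and $X$ is $K$-regular, with $K$ depending only on $k_0$.

\hd{Proof:} The argument is standard; see Section 5.\pend

\hd{Remarks 3.2}

\textbf{(i)} If $X$ is $K$-regular and $\omega_0\sqrt s\le1/(12K^2)$, then (\ref{B2}) gives $\kappa\ge1/(2K)$ and (\ref{B1}) gives $\phi\le4K^2/s$. With $\lambda_1=4C_0\sigma\omega$, every stationary point then satisfies
\[
\|\Delta\|_2^2+\frac1n\|X\Delta\|_2^2\le C(K)\,\sigma^2\,\frac{s\log(2p/s)+\log(2/\delta)}n .
\]
This is the sparse minimax rate (Raskutti et al.\ (2011)), which Bellec et al.\ (2018) proved for the untrimmed lasso.

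\textbf{(ii)} Theorem 3.2 of Z25 assumes incoherence $k\ge s\vee(p-s)/20\ge p/21$ for every trimmed design. For the intercept column this requires $(n-h)/n\le1/(32k)$, which forces $p<n$ when $h<n$. Theorem 3.2 above allows $p$ to be exponential in $n/s$.\pend

\subsection{Outliers and unknown variance}

For a fixed $\lambda_1$, Theorem 3.2 does not survive even one gross outlier.

\hd{Proposition 3.2} Take the design of Lemma 3.4 with $p\ge n>h$ and Gaussian errors. Fix $\lambda_1>0$ and $\lambda_2=0$, and replace $y_1$ by $M$. For every $T>0$, with probability tending to one as $M\to\infty$, $O$ has a local minimizer with $\|\Delta\|_2>T$.

\hd{Proof:} See Section 5.\pend

These bad points disappear when $\lambda_1$ is tied to the residual scale, as in the square-root lasso of Belloni et al.\ (2011). For $\mu>0$ put
\[
\widehat\sigma_w(\beta)=\Big(\frac1n\sum_iw_ir_i^2(\beta)\Big)^{1/2},\qquad
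S_w(\beta)=\widehat\sigma_w(\beta)+\mu\|\beta\|_1,\qquad S=\min_{w\in\mathcal W}S_w .
\]
Stationary pairs and C-steps for $S$ are defined as for $O$, with $S_w$ in place of $O_w$.

\hd{Theorem 3.3} Assume \textbf{A}, and let $X$ be $K$-regular, $\|\beta_0\|_0\le s$, $n/2\le h\le3n/4$ and $n\ge400\log(6/\delta)$. There are $A_1,C,\rho_0>0$, depending only on $K$, such that the following holds with probability at least $1-\delta$. Replace any $\alpha n$ of the responses by arbitrary values, and take any $\mu\ge A_1\omega$ with
\[
\rho:=\mu\sqrt s+\alpha\sqrt{\log(2/\alpha)}\le\rho_0
\]
(the second term is $0$ if $\alpha=0$). Then:

(i) Every stationary pair of $S$ satisfies $\|\beta-\beta_0\|_2\le C\sigma\rho$.

(ii) From any $\beta^{(0)}$, the C-steps for $S$ satisfy
\[
\|\beta^{(t)}-\beta_0\|_2\le C\sigma\rho\quad\text{and}\quad S(\beta^{(t)})\le\min S+C\sigma\rho^2
\]
for all $t\ge C\log\{n(2+\|\beta^{(0)}-\beta_0\|_1/\sigma)\}$.

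\hd{Proof:} See Section 5.\pend

\hd{Remarks 3.3}

\textbf{(i)} The procedure uses neither $\sigma$ nor $\alpha$. A stationary pair of $O$ with $\lambda_2=0$ and $\widehat\sigma_w(\beta)>0$ is stationary for $S$ with $\mu=\lambda_1/(2\widehat\sigma_w(\beta))$, because the first-order conditions coincide. The theorem is uniform in $\mu$, so it also covers any stationary point of (\ref{obj}) for which this observable ratio lies in the stated range.

\textbf{(ii)} Bounds linear in $\alpha$ up to logarithms are known for convex Huber-type estimators (Dalalyan and Thompson (2019), Thompson (2020), Minsker et al.\ (2022)). No gain over those estimators is claimed. The point is that the non-convex trimmed objective achieves such a bound from every starting value.\pend

\section{Concluding remarks}

With Gaussian errors, the penalized LTS need not be minimized globally to be accurate, and its error bound need not grow with the number of trimmed points. On an arbitrary design, accepting any stationary point costs a factor $\sqrt{\log(2+\sigma^2/R)}$, and this cost can occur. On a regular design it costs only a constant.

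The constants here are not explicit, unlike those in (\ref{zuo}), and the proofs make them large. The fraction of outliers allowed in Theorem 3.3 is a small constant, and only responses may be contaminated. The largest admissible fraction and the case of non-Gaussian errors are left open.

\section{Proofs of main results}

By rescaling, take $\sigma=1$. Write $\varphi$ for the standard normal density, $z_\pm=\max(\pm z,0)$, $\Pi(z)=\min(1,z_+)$ and $\ell_i=\ell(e_i,u_i)$. Since $|u|\le(1+|x|)(1+|x-u|)$, and $|x-u|\ge|u|/2$ when $|u|\ge2|x|$,
\begin{equation}\label{ell}
\ell(x,u)\le u^2\le(1+|x|)\ell(x,u),\qquad u^2\le2\ell(x,u)\ \text{ if }|u|\ge2|x| .
\end{equation}
If $\|e\|_2^2\le2n$, then (\ref{ell}) and the Cauchy--Schwarz inequality give, for $w\in[0,1]^n$,
\begin{equation}\label{CS}
\Big(\sum_iw_i|u_i|\Big)^2\le\sum_i(1+|e_i|)\sum_iw_i\ell_i\le3n\sum_iw_i\ell_i .
\end{equation}
If $z\in\R^p$ has centered normal coordinates with variances at most one, then
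\begin{equation}\label{width}
\E\sup_{N(b)\le1}z^\top b\le\sqrt{2\log(2p/s)}+1 .
\end{equation}
Indeed, with $t=\sqrt{2\log(2p/s)}$ and $Y^2=\sum_j(|z_j|-t)_+^2$, one has $z^\top b\le t\|b\|_1+Y\|b\|_2$ and $\E Y^2\le2p\exp(-t^2/2)=s$.

\hd{Proof of Lemma 3.1}

Let $c_1=2\varphi(2)\int_0^{1/10}t^2\exp(-t^2/2)\,dt$ and $c_0=c_1/13$. For $u>0$ put $r=x-u$, $m=\min(u,2)$, $k=r+c_0m(1+|r|)$, and
\begin{gather*}
\zeta_1=\Pi\Big(1+\frac{\tau-r}{c_0m\tau}\Big),\qquad
\zeta_2=\Pi\Big(\frac{\tau+r}{c_0m}\Big)\,\Pi(2+c_0mr),\\
G=k_+\zeta_1-k_-\zeta_2+c_0\min\{u,(2-u)_+\},\qquad F(x,u,\tau)=uG .
\end{gather*}
Set $F(x,0,\tau)=0$, and $F(x,u,\tau)=F(-x,-u,\tau)$ for $u<0$. This function is semialgebraic. It is continuous because $|G|\le C(1+|x|)$ for $0<u\le2$. By symmetry it suffices to treat $u>0$.

(i) If $w>0$, then $r\le\tau$ and $\zeta_1=1$. If $k_-\zeta_2>0$, then $-\tau<r<0$ and $w=1$. Hence $wk\le k_+\zeta_1-k_-\zeta_2$. Also $ur+c_0\ell(x,u)\le uk$, since $\min(u,1+|r|)\le m(1+|r|)$. The last term of $G$ equals $c_0u$ when $u\le1$. This proves (i).

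(ii) First let $u\le2$. The map $k\mapsto k_+\zeta_1-k_-\zeta_2$ is $1$-Lipschitz, so $G\le r_+\zeta_1-r_-\zeta_2+c_0u(2+|r|)$. Consequently
\[
G\le r\one(|r|\le\tau)+|r|\one(r\in I_1\cup I_2\cup I_3)+c_0u(2+|r|),
\]
where $I_1=[\tau,\tau+c_0u\tau]$, $I_2=[-\tau,-\tau+c_0u]$ and $I_3=(-\infty,-1/(c_0u))$. For $x=Z$, the variable $r$ has density $\varphi(r+u)$, and
\[
\E\,r\one(|r|\le\tau)=-2\varphi(u)\int_0^\tau t\exp(-t^2/2)\sinh(ut)\,dt\le-c_1u .
\]
The interval $I_1$ contributes at most $c_0u\sup_{t>0}t^2\varphi(t)\le c_0u$ to the mean. The interval $I_2$ contributes at most $c_0u\sup_t(|t|+2)\varphi(t)\le2c_0u$, and $I_3$ at most $c_0u\,\E r^2\le5c_0u$. Finally $\E(2+|r|)\le5$. Thus $\E G\le(13c_0-c_1)u=0$.

For $u\ge2$ one has $G=H(r)$, where $H$ does not depend on $u$. Here $k$ increases with $r$ and vanishes at some $r_0\in(-1,0)$. So $H\le0$ to the left of $r_0$ and $H\ge0$ to its right. The ratio $\varphi(r+u)/\varphi(r+2)$ is non-increasing in $r$, and therefore
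\[
\int H(r)\varphi(r+u)\,dr\le\frac{\varphi(r_0+u)}{\varphi(r_0+2)}\int H(r)\varphi(r+2)\,dr\le0 .
\]

(iii) $F$ is continuous and piecewise smooth in $u$, so it suffices to bound $\partial_uF=G+u\partial_uG$.

For $u<2$, both $|k|$ and $|\partial_uk|$ are at most $C(1+|x|)$. For the three arguments $z$ of $\Pi$, in the order of their appearance, $u\partial_uz$ equals
\[
1/(c_0\tau)+1-z,\qquad-1/c_0-z,\qquad z-2-c_0u^2 .
\]
These are bounded when $z\in[0,1]$. Hence $u|\partial_u\zeta_j|\le C$ and $|\partial_uF|\le C(1+|x|)$.

For $u>2$, the function $H$ is $C$-Lipschitz, uniformly in $\tau$. Indeed, $k$ is $2$-Lipschitz in $r$. The factor $\zeta_1$ varies, at rate $1/(2c_0\tau)$, only where $\tau\le r\le2\tau$, and there $k_+\le C\tau$. The factor $\zeta_2$ is $C$-Lipschitz and vanishes unless $r\ge-1/c_0$, and there $k_-\le1/c_0$. Moreover $H(r)=0$ for $r\le-1/c_0$. So $\partial_uF$ vanishes unless $u\le|x|+1/c_0$, and in that range $|H|+u|H'|\le C(1+|x|)$.\pend

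\hd{Proof of Lemma 3.2}

Let $\epsilon$ be a vector of independent random signs. For a bounded $T\subset\R^n$ put
\[
W(T)=\E\sup_{t\in T}|\epsilon^\top t|,\qquad \mathrm{rad}(T)=\sup_{t\in T}\|t\|_2,\qquad
\gamma_2(T)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\mathrm{dist}(t,T_k).
\]
The distance is Euclidean, and the infimum is over subsets $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$. The following published results are used.

\begin{itemize}
\item[(a)] $\mathrm{rad}(T)\le CW(T)$ (Khintchine's inequality), and $W(T)\le C\{\gamma_2(T)+\mathrm{rad}(T)\}$ (generic chaining; Talagrand (2014)).
\item[(b)] There are sets $T',T''$ with $T\subset T'+T''$, $T''\subset T-T'$, $\sup_{t\in T'}\|t\|_1\le CW(T)$ and $\gamma_2(T'')\le CW(T)$. This is the theorem of Bednorz and Lata{\l}a (2014), with the unused points of $T''$ discarded, followed by the majorizing measure theorem.
\item[(c)] For $q\ge1$, $\|\sup_{t\in T}|\epsilon^\top t|\|_{L_q}\le C\{W(T)+\sup_{t\in T}\|\epsilon^\top t\|_{L_q}\}$ (Dilworth and Montgomery-Smith (1993)).
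\item[(d)] The fibres of a semialgebraic set form a VC class (Stengle and Yukich (1989)). A class of functions whose subgraphs form a VC class, with envelope $U$, has an $L_2(Q)$-net of radius $\eta\|U\|_{L_2(Q)}$ and size at most $(C/\eta)^C$. This holds for all probability measures $Q$ and $\eta\in(0,1]$, with $C$ depending only on the VC index (van der Vaart and Wellner (1996), Theorem 2.6.7).
\end{itemize}

Constants in this proof may depend on $F$. Let $V=\{Xb:N(b)\le1\}$. For $\theta=(\tau,\nu)$ with $\nu>0$, put $F_\theta(x,z)=F(x,\nu z,\tau)/\nu$. Taking $\nu=N(b)$ shows that it suffices to bound
\[
Y=\sup_{z\in V,\,\theta}\Big|\sum_i\{F_\theta(e_i,z_i)-\E F_\theta(Z,z_i)\}\Big|
\]
by $Cn\omega$. By continuity, this supremum is measurable.

\emph{Step 1.} Fix $e$. Let $a_i=C(1+|e_i|)$ be the Lipschitz constants in property (iii), and put
\[
T=\{(a_iz_i)_i:z\in V\},\qquad f_\theta(t)=\big(F_\theta(e_i,t_i/a_i)\big)_i\quad(t\in\R^n).
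\]
The $i$th coordinate of $f_\theta$ is a $1$-Lipschitz function of $t_i$ that vanishes at $0$. Write $f(T)=\bigcup_\theta f_\theta(T)$. The claim is that
\begin{equation}\label{contr}
W(f(T))\le CW(T).
\end{equation}

The subgraphs of the functions $F_\theta$ are fibres of one semialgebraic set, and $C(1+|x|)|z|$ is an envelope. Apply (d) with $Q$ uniform on the points $(e_i,t_i/a_i)$. For each $t\in\R^n$ and $k\ge0$, the set $\{f_\theta(t)\}_\theta$ then has a net of radius $2^{-k}\|t\|_2$ and size at most $(C2^k)^C$.

Take $T',T''$ from (b). By (a), $\mathrm{rad}(f(T''))\le\mathrm{rad}(T'')\le CW(T)$. Choose admissible sets $T_k\subset T''$ with $\sup_{t\in T''}\sum_k2^{k/2}\mathrm{dist}(t,T_k)\le CW(T)$. Let $U_k\subset f(T'')$ be the union, over $t\in T_k$, of the above nets. Then $|U_k|\le2^{2^k}(C2^k)^C\le2^{2^{k+j}}$ for a constant integer $j\ge1$, and
\[
\mathrm{dist}(f_\theta(t),U_k)\le\mathrm{dist}(t,T_k)+C2^{-k}W(T)\qquad\text{for all }t\in T''\text{ and all }\theta .
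\]
Use $U_k$ at level $k+j$ and a single point at the levels below $j$. This gives $\gamma_2(f(T''))\le CW(T)$, and so $W(f(T''))\le CW(T)$ by (a). Finally, $\|f_\theta(t'+t'')-f_\theta(t'')\|_1\le\|t'\|_1\le CW(T)$ for $t'\in T'$. This proves (\ref{contr}).

\emph{Step 2.} Since $|f_\theta(t)_i|\le|t_i|$, one has $\|\epsilon^\top f_\theta(t)\|_{L_q}\le\|\epsilon^\top t\|_{L_q}$. By (c) and (\ref{contr}), still for fixed $e$,
\[
\Big\|\sup_{t\in f(T)}|\epsilon^\top t|\Big\|_{L_q}\le C\Big\|\sup_{t\in T}|\epsilon^\top t|\Big\|_{L_q}.
\]
Symmetrization and integration over $e$ now give
\[
\|Y\|_{L_q}\le C\Big\|\sup_{z\in V}\sum_i\epsilon_i(1+|e_i|)z_i\Big\|_{L_q}\le C\Big\|\sup_{z\in V}e^\top z\Big\|_{L_q}.
\]
The last step uses that $(\epsilon_i|e_i|)_i$ has the law of $e$, and Jensen's inequality with $\epsilon_i=\sqrt{\pi/2}\,\E(\epsilon_i|e_i|\mid\epsilon)$. Since $\mathrm{rad}(V)=\sqrt{n\phi}$, inequality (\ref{width}) and Gaussian concentration yield
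\[
\|Y\|_{L_q}\le C\sqrt n\,\{\sqrt{\log(2p/s)}+\sqrt{q\phi}\}.
\]
Markov's inequality with $q=1+\log(1/\delta)$ finishes the proof.\pend

\hd{Proof of Lemma 3.3}

Suppose first that $n<400\log(6/\delta)$. With probability at least $1-\delta$, $\|e\|_2\le\sqrt n+\sqrt{2\log(1/\delta)}$. By (\ref{ell}), the left side of (\ref{master}) is then at most
\[
\sum_i(|e_i|+1)|u_i|\le C\sqrt{\log(2/\delta)}\,\|u\|_2\le Cn\omega N(b).
\]

Now let $n\ge400\log(6/\delta)$. One has $P(\|e\|_2^2>2n)\le\exp(-n/8)$. Since $P(|Z|\le1/5)<0.16$, Hoeffding's inequality shows that $\#\{i:|e_i|\le1/5\}\le n/5$ except with probability $\exp(-n/400)$. These two probabilities sum to at most $\delta/3$.

Put $\chi(x)=\Pi(2-10|x|)$. Apply Lemma 3.2 with $\delta/3$ to the function of Lemma 3.1, and again to $\chi(x-u)-\chi(x)$. Replacing $\delta$ by $\delta/3$ changes $\omega$ by a bounded factor. As $\chi$ is a mixture of indicators of symmetric intervals, $\E\chi(Z-u)\le\E\chi(Z)$. Hence $\sum_i\chi(e_i-u_i)\le n/5+Cn\omega N(b)$, which gives (ii).

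For cuts at a level $\tau\ge1/10$, (\ref{master}) follows from Lemma 3.1(i),(ii) and Lemma 3.2. For $\tau<1/10$, one has $n/4\le\sum_iw_i\le\sum_i\chi(e_i-u_i)$, so $C\omega N(b)\ge1/20$. Also $u_i(e_i-u_i)+c_0\ell_i\le u_ie_i-u_i^2/2\le e_i^2/2$. The left side of (\ref{master}) is thus at most $2n\le40Cn\omega N(b)$.\pend

\hd{Proof of Theorem 3.1}

Take $s=1$, so that $N(b)\le2\|b\|_1$. Use Lemmas 3.2 and 3.3 with $\delta/4$ in place of $\delta$. For $A_0$ large,
\begin{equation}\label{lam}
2C_0\omega N(b)\le\tfrac12\lambda_1\|b\|_1\quad\text{for all }b,\qquad \lambda_1^2\ge\log(4/\delta)/n .
\end{equation}
If $R>0$, let $a=\sqrt{8\log(2+1/R)}$, which exceeds $1$. Then
\[
\E\exp\{Z^2\one(|Z|>a)/4\}\le1+\exp(-a^2/8)\,\E\exp(3Z^2/8)\le1+2R .
\]
Work on the intersection of four events, each of probability at least $1-\delta/4$. The first is that of Lemma 3.3. The second is that of Lemma 3.2 for $F=\min(u^2,4x^2)$. The third is $\|e\|_\infty\le\sqrt{2\log(8n/\delta)}$. The fourth, needed only if $R>0$, is the Chernoff bound
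\begin{equation}\label{tail}
\sum_ie_i^2\one(|e_i|>a)\le8nR+4\log(4/\delta).
\end{equation}
None of these events depends on $h$.

(i) Let $u=X\Delta$, and take $\eta=c_0/(1+\|e\|_\infty)$ in (\ref{basic}). By (\ref{ell}), $\eta u_i^2\le c_0\ell_i$. Also $g(\beta)-g(\beta_0)\ge\lambda_1\|\Delta\|_1-2g(\beta_0)$. So (\ref{master}) and (\ref{lam}) give
\begin{equation}\label{slow}
\frac{c_0}n\sum_iw_i\ell_i+\frac{\lambda_1}2\|\Delta\|_1\le2g(\beta_0)+\xi/\eta\le CR .
\end{equation}
If $R\le\lambda_1^2$, then $\mathcal L\le\|\Delta\|_1^2\le CR^2/\lambda_1^2\le CR$. Otherwise $\log(4/\delta)/n\le R$. By (\ref{ell}),
\[
u_i^2\le(1+a)\ell_i+4e_i^2\one(|e_i|>a).
\]
Hence (\ref{tail}) and (\ref{slow}) give $\mathcal L\le CaR$, which is (\ref{main1}).

(ii) Let $Q(t)=\min_{w'\in\mathcal W}\sum_iw_i'(e_i-tu_i)^2$. This is a minimum of finitely many quadratics. Outside a finite set,
\[
Q'(t)=-2\sum_iw_i(t)u_i(e_i-tu_i),
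\]
where $w(t)\in\mathcal W$ is a cut of $e-tu$. Apply (\ref{master}) to $b=t\Delta$ and divide by $t>0$. With (\ref{lam}),
\[
Q'(t)\ge2c_0\sum_itu_i^2\one(t|u_i|\le1)-\tfrac12n\lambda_1\|\Delta\|_1 .
\]
Integration over $(0,1)$ gives
\[
R\ge O(\beta)-O(\beta_0)=\frac{Q(1)-Q(0)}n+g(\beta)-g(\beta_0)\ge\frac{c_0}n\sum_i\min(u_i^2,1)-2g(\beta_0).
\]
This bounds the second term of (\ref{main2}). For the first, (\ref{ell}) gives $u_i^2\le2\ell_i+\min(u_i^2,4e_i^2)$. Since $\E\min(u^2,4Z^2)\le4\min(u^2,1)$, the second event yields
\[
\mathcal L\le\frac2n\sum_iw_i\ell_i+\frac4n\sum_i\min(u_i^2,1)+C\lambda_1\|\Delta\|_1 .
\]
By (\ref{slow}), this is at most $CR$.\pend

\hd{Proof of Proposition 3.1}

Write $\lambda=\lambda_1$ and $J=\{1,\dots,n/4\}$. Define $\tau_*$ and $\theta>0$ by
\[
P(|Z|\le\tau_*)=2/3,\qquad P(|Z+\theta|\le\tau_*)=\lambda/2 .
\]
Then $\tau_*<1$ and $\theta\sim\sqrt{2\log(1/\lambda)}$. Let $\beta_0$ have the entry $\theta$ at the indicator column and zeros elsewhere. Then $y_i=\theta\one(i\in J)+e_i$ and $R=\lambda\theta\to0$.

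Let $\tau$ be the $h$th smallest $|y_i|$. The empirical distribution function of the $|y_i|$ has variance at most $1/n$ and mean $\frac34P(|Z|\le t)+\frac14P(|Z+\theta|\le t)$. For large $n$, this mean is at most $1/2-c\sqrt\lambda$ at $t=\tau_*-\sqrt\lambda$, and at least $1/2+c\sqrt\lambda$ at $t=\tau_*+\sqrt\lambda$. Since $n\lambda\to\infty$, with probability tending to one $|\tau-\tau_*|\le\sqrt\lambda$, and so $\tau<1$.

Since $\theta\sqrt\lambda\to0$, Mills' ratio gives $P(|Z+\theta|\le\tau_*\pm\sqrt\lambda)\sim\lambda/2$. By Chebyshev's inequality, the number of $i\in J$ with $|y_i|\le\tau$ is $m=(1+o_P(1))n\lambda/8$.

The $|y_i|$ are almost surely distinct. So $O=O_w$ near $\beta=0$, where $w_i=\one(|y_i|\le\tau)$. At $0$, the $j$th partial derivative of the quadratic part of $O_w$ is at most
\[
\frac{2m\tau}n+\frac2n\Big|\sum_{i\notin J}w_iX_{ij}e_i\Big|
\]
in absolute value. Given all the $|y_i|$, the signs of $e_i$, $i\notin J$, are independent and uniform. When $\tau<1$, Hoeffding's inequality shows that the second term exceeds $\lambda/2$ for some $j$ with probability at most $2p\exp(-n\lambda^2/32)\le2/p$. With probability tending to one, all the partial derivatives are therefore smaller than $\lambda$ in absolute value, and $0$ is a strict local minimizer. Its loss is
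\[
m\theta^2/n=(1+o_P(1))\,R\sqrt{2\log(1/R)}/8,
\]
and $\sqrt2/8>1/6$.\pend

\hd{Proof of Theorem 3.2}

Work on the event of Lemma 3.3, and let $u=X\Delta$. Sparsity gives
\begin{equation}\label{sp}
\|\beta\|_1-\|\beta_0\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2=N(\Delta)-3\sqrt s\|\Delta\|_2 .
\end{equation}
Let $\eta\to0$ in (\ref{basic}) with $\xi=0$, and use (\ref{master}) and $2C_0\omega\le\lambda_1/2$. Then
\[
\frac{2c_0}n\sum_iw_i\ell_i+\frac{\lambda_1}2N(\Delta)\le3\lambda_1\sqrt s\|\Delta\|_2 .
\]
In particular $N(\Delta)\le6\sqrt s\|\Delta\|_2$, that is, $\|\Delta\|_1\le5\sqrt s\|\Delta\|_2$. The sum $\sum_iw_i|u_i|$ is at least the sum of the $h$ smallest $|u_i|$, hence at least $n\kappa\|\Delta\|_2$. By (\ref{CS}),
\[
\kappa^2\|\Delta\|_2^2\le\frac3n\sum_iw_i\ell_i\le\frac9{2c_0}\lambda_1\sqrt s\|\Delta\|_2 .
\]
The first two bounds follow. The third follows from $\|X\Delta\|_2^2\le n\phi N(\Delta)^2$.\pend

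\hd{Proof of Lemma 3.4}

Each random column has norm above $\sqrt n$ with probability at most $\exp(-n/8)$. Since $s\log(2p/s)\ge\log(2p)$, the union bound over the columns is at most $\exp(-n/16)$.

For (\ref{B1}), fix $J$ of size $k$. Put $m_1^2=k\log(2n/k)$, $m_2^2=s\log(2p/s)$ and
\[
\mathcal B=\{b:m_1\|b\|_2+\sqrt n\omega_0N(b)\le1\}.
\]
This set has Euclidean radius at most $1/(m_1+m_2)$. The intercept contributes at most $\sqrt k/m_1\le C$ to $\sup_{\mathcal B}\|X_Jb\|_2$. For a standard Gaussian matrix $\Gamma$ with $k$ rows and first row $\Gamma_1$, Chevet's inequality states that
\[
\E\sup_{t\in T}\|\Gamma t\|_2\le\sqrt k\,\mathrm{rad}(T)+\E\sup_{t\in T}\Gamma_1t .
\]
With (\ref{width}), it bounds the mean of the Gaussian part by $C$. By Gaussian concentration, that part exceeds $C+3$ with probability at most $\exp(-4m_1^2-m_2^2)$. Since $\binom nk\le(2n/k)^{2k}$, the sum over all $J$ is at most $(s/2p)^s\sum_{k\ge1}4^{-k}\le(s/2p)^s$.

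For (\ref{B2}), let $\|b\|_2=1$. The variable $v_1^\top b$ is normal with second moment at least $k_0$. So there is $a=a(k_0)>0$ with $P(|v_1^\top b|\le a)\le1/16$, and $\E\min(|v_1^\top b|,a)\ge15a/16$. Consider the largest deviation of $n^{-1}\sum_i\min(|v_i^\top b|,a)$ from its mean over the unit vectors with $\omega_0N(b)\le a'$. By symmetrization, the usual contraction principle and (\ref{width}), its expectation is at most $Ca'$. Choose $a'$ with $Ca'=a/32$. By the bounded differences inequality, the deviation is at most $a/16$ except with probability $\exp(-n/512)$. Then, for these $b$ and $|J|\ge n/4$,
\[
\|X_Jb\|_1\ge\tfrac78na-\tfrac34na=na/8 .
\]
If instead $\omega_0N(b)>a'$, the right side of (\ref{B2}) is negative once $K^2\ge1/a'$.\pend

\hd{Proof of Proposition 3.2}

Let $w$ be the indicator of $J=\{1,\dots,h\}$, and let $\beta_M$ be the minimizer of $O_w$ of least Euclidean norm. Its residuals satisfy $\|X_J^\top r_J\|_\infty\le n\lambda_1/2$. Almost surely $X_J$ has full row rank, so $r_J$ stays bounded as $M\to\infty$. This forces $\|\beta_M-\beta_0\|_2\to\infty$.

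Given the first $h$ observations, each $r_i(\beta_M)$ with $i>h$ is normal with second moment at least $k_0\|\beta_M-\beta_0\|_2^2$. So $|r_i(\beta_M)|\to\infty$ in probability. With probability tending to one, $O=O_w$ near $\beta_M$, and $\beta_M$ is a local minimizer.\pend

\hd{Proof of Theorem 3.3}

Work on the event of Lemma 3.3, which involves only $e$. Let $B$ be the set of altered responses, so that $r_i(\beta)=e_i-u_i$ for $i\notin B$, where $u=X\Delta$. Write $d=\|\Delta\|_2$ and $N=N(\Delta)$. The constants $c,C$ may depend on $K$, but not on $A_1$ or $\rho_0$, which are taken large and small respectively. In particular $\alpha\le1/8$ and $3\mu\sqrt s\le1$.

In Steps 1--3, $\beta$ is a minimizer of $S_{\tilde w}$ for some $\tilde w\in\mathcal W$, and $w$ is active at $\beta$. This covers all stationary pairs and all iterates with $t\ge1$. Let $\tau$ be the $h$th smallest $|r_i(\beta)|$, and let $\widehat\sigma=\widehat\sigma_w(\beta)$.

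\emph{Step 1: a cone condition.} From $S_{\tilde w}(\beta)\le S_{\tilde w}(\beta_0)$, (\ref{sp}) and (\ref{B1}),
\[
\mu(N-3\sqrt sd)\le\|u\|_2/\sqrt n\le Kd+K\omega N .
\]
For $A_1\ge8K^3$ this gives $\mu N\le4Kd$, so $\omega N\le4Kd/A_1\le d/(2K^2)$. The weight $\sum_{i\notin B}w_i$ is at least the integer $h-|B|\ge3n/8$. Hence (\ref{B1}) and (\ref{B2}) give
\begin{equation}\label{iso}
\|u\|_2\le2K\sqrt n\,d,\qquad\sum_{i\notin B}w_i|u_i|\ge\frac{nd}{2K}.
\end{equation}

\emph{Step 2: the residual scale.} The claim is that
\begin{equation}\label{scale}
c(1+d)\le\widehat\sigma\le\tau\le C(1+d).
\end{equation}
The middle inequality is clear. At least $n-h-|B|\ge n/8$ indices outside $B$ have $|r_i|\ge\tau$. So $\tau\le\sqrt{8/n}\,\|e-u\|_2\le C(1+d)$.

If $d\ge8K$, then (\ref{iso}) gives $\widehat\sigma\ge n^{-1}\sum_{i\notin B}w_i|r_i|\ge d/(2K)-2\ge d/(4K)$. If $d<8K$, then $\omega N\le32K^2/A_1$. For $A_1$ large, (\ref{count}) shows that at most $n/4$ indices have $|e_i-u_i|\le1/10$. The other indices outside $B$ carry weight at least $n/8$, so $\widehat\sigma^2\ge1/800$. This proves (\ref{scale}).

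\emph{Step 3: the gap controls the error.} Let $w_i'=w_i$ for $i\notin B$, and $w_i'=\one(|e_i-u_i|\le\tau)$ for $i\in B$. Then $w'$ is a cut of $e-u$ with total weight at least $n/4$. By (\ref{master}), (\ref{CS}) and (\ref{iso}),
\[
\sum_iw_iu_ir_i\le\sum_iw_i'u_i(e_i-u_i)+2\tau\sum_{i\in B}|u_i|\le C_0n\omega N-c_2nd^2+2\tau\sum_{i\in B}|u_i|,
\]
where $c_2=c_0/(12K^2)$. By (\ref{B1}) and the Cauchy--Schwarz inequality,
\[
\sum_{i\in B}|u_i|\le Kn\{\alpha\sqrt{\log(2/\alpha)}\,d+\omega N\}.
\]
Let $\xi=S_w(\beta)-\min S_w$ and $\eta=c_2/(4K^2)$. Compare $\beta$ with $\beta-\eta\Delta$, using $\sqrt{\widehat\sigma^2+x}\le\widehat\sigma+x/(2\widehat\sigma)$ and (\ref{sp}):
\[
-\frac\xi\eta\le\frac1{n\widehat\sigma}\Big(\sum_iw_iu_ir_i+\frac\eta2\|u\|_2^2\Big)-\mu(N-3\sqrt sd).
\]
By (\ref{iso}), $\eta\|u\|_2^2\le c_2nd^2$. Together with (\ref{scale}), the last three displays give
\[
\frac\xi\eta\ge c\min(d,d^2)+(\mu-C\omega)N-C\rho d .
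\]
For $A_1$ large, $\mu-C\omega\ge\mu/2$. For $\rho_0$ small, $C\rho d\le\frac c2\min(d,d^2)+C'\rho^2$. Therefore
\begin{equation}\label{gap}
\Phi(\beta):=\min(d,d^2)+\mu N\le C(\xi+\rho^2).
\end{equation}
At a stationary pair $\xi=0$. Since $C\rho_0^2<1$, part (i) follows.

\emph{Step 4: linear convergence.} Let $\beta^*$ be a global minimizer of the continuous coercive function $S$, with active weight $w^*$. This pair is stationary, so $\Phi(\beta^*)\le C\rho^2$ and $\widehat\sigma^*:=\widehat\sigma_{w^*}(\beta^*)\ge c$. The gradient of $\widehat\sigma_{w^*}$ at $\beta^*$ has sup-norm at most $\mu$.

Put $E_t=S(\beta^{(t)})-S(\beta^*)\ge0$. For $t\ge1$ let $b=\beta^{(t)}-\beta^*$ and $z=\|Xb\|_2/\sqrt n$. The difference $\widehat\sigma_{w^*}(\beta^{(t)})-\widehat\sigma^*$ is at most $z$, and also at most $\mu\|b\|_1+z^2/(2\widehat\sigma^*)$. Since $S\le S_{w^*}$ and (\ref{iso}) holds at both points,
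\[
E_t\le C\min(z,z^2)+2\mu\|b\|_1\le C\{\Phi(\beta^{(t)})+\Phi(\beta^*)\}.
\]
The gap of $(\beta^{(t)},w^{(t)})$ is at most $E_t-E_{t+1}$. So (\ref{gap}) gives $E_t\le C_1(E_t-E_{t+1}+\rho^2)$ with $C_1>1$, that is,
\[
E_{t+1}\le(1-1/C_1)E_t+\rho^2\qquad(t\ge1).
\]
The function $S$ is $2$-Lipschitz in the $\ell_1$ norm, and $S(\beta_0)-S(\beta^*)\le2K\|\beta^*-\beta_0\|_2+\Phi(\beta^*)\le C$. Hence $E_1\le E_0\le2\|\beta^{(0)}-\beta_0\|_1+C$. Also $\rho^2\ge(\log2)/n$. It follows that $E_t\le C\rho^2$ for all $t$ in the stated range. For these $t$ the gap is at most $E_t$, and (\ref{gap}) gives $\|\beta^{(t)}-\beta_0\|_2\le C\rho$.\pend

\hd{Proof of Lemma 2.1}

(i) $O$ is continuous and coercive, so it has a global minimizer. Let $\beta$ be a local minimizer with active weight $w$. Since $O\le O_w$, with equality at $\beta$, the point $\beta$ is a local minimizer of $O_w$. By convexity it is a global one.

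(ii) Put $m_t=\min O_{w^{(t)}}$ and $\xi_t=O(\beta^{(t)})-m_t\ge0$. For $t\ge1$ one has $O(\beta^{(t)})\le m_{t-1}$, so $\xi_t\le m_{t-1}-m_t$. The sequence $m_t$ takes finitely many values, so some $\xi_t$ vanishes. Moreover $\sum_{t\ge1}\xi_t\le m_0\le\|e\|_2^2/n+g(\beta_0)$, which gives the bound on $t$.\pend

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alfons, A., Croux, C. and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. \emph{Ann. Appl. Stat.} 7, 226--248.
\item Bednorz, W. and Lata{\l}a, R. (2014). On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 1167--1203.
\item Bellec, P., Lecu\'e, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 3603--3642.
\item Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98, 791--806.
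\item Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. \emph{NeurIPS} 28.
\item Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2017). Consistent robust regression. \emph{NeurIPS} 30.
\item B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\item Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. arXiv:1904.06288.
\item Dilworth, S. and Montgomery-Smith, S. (1993). The distribution of vector-valued Rademacher series. \emph{Ann. Probab.} 21, 2046--2052.
\item Kurnaz, F., Hoffmann, I. and Filzmoser, P. (2018). Robust and sparse estimation methods for high-dimensional linear and logistic regression. \emph{Chemom. Intell. Lab. Syst.} 172, 211--222.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
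\item Loh, P. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45, 866--896.
\item Loh, P. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16, 559--616.
\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.
\item Minsker, S., Ndaoud, M. and Wang, L. (2022). Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.
\item Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.
\item Rousseeuw, P. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 871--880.
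\item Rousseeuw, P. and Van Driessen, K. (2006). Computing LTS regression for large data sets. \emph{Data Min. Knowl. Discov.} 12, 29--45.
\item She, Y., Wang, Z. and Shen, J. (2022). Gaining outlier resistance with progressive quantiles: fast algorithms and theoretical studies. \emph{J. Amer. Statist. Assoc.} 117; arXiv:2112.08471.
\item Stengle, G. and Yukich, J. (1989). Some new Vapnik--Chervonenkis classes. \emph{Ann. Statist.} 17, 1441--1446.
\item Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\item Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Yang, E., Lozano, A. and Aravkin, A. (2018). A general family of trimmed estimators for robust high-dimensional data analysis. \emph{Electron. J. Stat.} 12; arXiv:1605.08299.
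\item Zuo, Y. (2025). Non-asymptotic analysis of the performance of the penalized least trimmed squares in sparse models. arXiv:2501.04946.
\end{list}}

\end{document}
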